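# Nested Simulation for a Whole Chain of Sobol' Indices: Screening, Budget Allocation, and Minimax Rates for Bounded Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variances $V_k=\operatorname{Var}(\mathbb E(Y\mid X_1,\dots,X_k))$, $k=1,\dots,p$, describe how the uncertainty in a simulation output is resolved as the inputs are revealed. They are the numerators of a chain of Sobol' indices of all orders. This paper determines, up to absolute constants, how accurately the whole chain can be estimated from $T$ evaluations of a model with $|Y|\le1$. Write $\Lambda=\log\min(p,T)$. For $T\ge\log p$, the minimax value of the largest mean squared error (MSE) is of order $(\Lambda^2+\log p)/T$, and that of the expected largest squared error is of order $(\Lambda^3+\log p)/T$. Both rates are attained by a new sequential nested simulation method. It needs no smoothness and allows dependent inputs, provided that a partly simulated input vector can be completed from its conditional distribution. The lower bounds hold for independent uniform inputs and every sampling design, including sequential, Latin hypercube, and quasi-Monte Carlo designs. We also show that a fixed inner-level sample size, which suffices for the canonical rate for one index, forces a worst-case MSE of order at least $\min(p/T,T^{-2/3})$ for the chain. Finally, when conditional sampling is available for every subset of inputs, all $p$ Shapley effects of a bounded model can be estimated, each to a prescribed MSE, from a number of evaluations logarithmic in $p$.

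## 1 Introduction

Global sensitivity analysis rarely stops at one variance of a conditional expectation. When the inputs have a natural order, the object of interest is the sequence
$$V_k=\operatorname{Var}\big(\mathbb E(Y\mid X_1,\dots,X_k)\big),\qquad k=1,\dots,p,$$
which we call the *variance profile*. It determines the truncation dimension of an integrand (Caflisch et al., 1997; Wang and Fang, 2003). If the inputs are the steps of a stochastic process, it gives the variance of the conditional value of a payoff at every horizon. Its increments are the variance components of a $p$-stage nested model, and their averages over orderings of the inputs are the Shapley effects (Owen, 2014; Song et al., 2016).

A single $V_k$ can be estimated with MSE $O(T^{-1})$ from $T$ model evaluations. This is achieved by pick–freeze estimators (Owen, 2013; Janon et al., 2014) and by the $1\frac12$-level estimator of Sun et al. (2011). Zhang and Chen (2026) placed these methods in one nested simulation framework and compared them under a common budget. In their comparison under crude Monte Carlo, estimators with a fixed inner-level sample size reach the rate $T^{-1}$. The standard nested estimator, whose inner-level sample size grows, reaches $T^{-2/3}$. They divide the budget equally among the indices of interest, and they ask about higher-order indices, data-driven allocation, and new nested designs for large-scale problems.

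For the variance profile, equal division gives an MSE of order $p/T$. Replicated designs (Tissot and Prieur, 2015) and rank statistics (Gamboa et al., 2022) remove the factor $p$ for first-order indices, but the profile contains indices of every order. Staggered and sparse nested designs (Bainbridge, 1965; Bailey et al., 2021) spread degrees of freedom over the stages of a nested model. Multilevel and adaptive methods (Giles and Haji-Ali, 2019; Wang et al., 2022; Nguyen, 2027) treat functionals of one conditional expectation. We know of no earlier minimax rate for the profile, and no method that estimates it at the canonical rate up to logarithmic factors in $p$ and $T$.

In this paper, we find the minimax rates for bounded outputs. When $p\le T$, estimating all $p$ quantities rather than one raises the optimal MSE by a factor of order exactly $\log^2p$. For the expected largest squared error, the factor is of order exactly $\log^3p$.

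The estimator has three ingredients. A screened nested scheme estimates $m$ variance components of size $O(1/m)$, without bias and each with variance $O(m^{-2})$, at total expected cost $O(m^2)$. A pilot experiment finds a time scale on which the profile grows at a bounded rate. A dyadic decomposition then writes each $V_k$ as a sum of few components.

The lower bounds rest on an inequality that limits the total Fisher information that any sequential design can collect about all the variance components of a Gaussian tree. We further show that the comparison of Zhang and Chen is reversed for long chains. With a fixed inner-level sample size the MSE cannot decay faster than $T^{-2/3}$, and inner-level sample sizes that grow polynomially in $T$ are needed to approach $T^{-1}$.

Several tools come from elsewhere. Products of two output differences were used by Owen (2013), and the telescoping sums are those of multilevel Monte Carlo (Giles, 2008). The pilot uses multiplicative reweighting (Littlestone and Warmuth, 1994). The dyadic decomposition is that of the binary tree mechanism for private counting (Dwork et al., 2010; Chan et al., 2011), where the same logarithmic exponents occur. The recursion on ranges in Appendix B.3 is a version of one used there by Bairaktari et al. (2026). Our hard instances are built from the tree fields of Derrida (1985). We analyze them with the pruning recursion of Felsenstein (1973) and the van Trees method (Gill and Levit, 1995).

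Section 2 sets up the problem and states the main theorem. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Section 5 draws consequences for sensitivity analysis, and Section 6 concludes. Proofs are in the appendices.

## 2 Review of Sobol' Indices and the Variance Profile

This section fixes the notation and the cost model and states the main result.

### 2.1 The Variance Profile

Let $\mathbf X=(X_1,\dots,X_p)$ have a known distribution on a product of standard Borel spaces. The coordinates may be dependent. Let $Y=f(\mathbf X)$, where $f$ is an unknown measurable function. **Throughout, $|f|\le1$.** Write $[k]=\{1,\dots,k\}$ and
$$L_k=\mathbb E(Y\mid\mathbf X_{[k]}),\qquad V_k=\operatorname{Var}(L_k),\qquad 0\le k\le p .$$
The closed Sobol' index of $\mathbf X_{[k]}$ is $V_k/V_p$.

An *interval* is a set of integers $I=(a,b]\subset[p]$, possibly empty. Since $(L_k)$ is a martingale, the variance component of $I$ is
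$$D(I):=V_b-V_a=\mathbb E(L_b-L_a)^2 .$$
Thus $D$ is a measure on $[p]$ of total mass at most one.

### 2.2 Procedures and the Main Result

A *procedure with budget $T$* evaluates $f$ at no more than $T$ points and returns $\widehat V_1,\dots,\widehat V_p$. Each point may depend on the earlier outputs and on an independent random seed. Only model evaluations are charged. We use two criteria:
$$\mathrm{MSE}=\max_{k\in[p]}\mathbb E(\widehat V_k-V_k)^2,\qquad \mathrm{MAX}=\mathbb E\max_{k\in[p]}(\widehat V_k-V_k)^2 .$$

A *branch of $\mathbf x$ at $k$* is a random point that keeps $\mathbf x_{[k]}$ and draws the other coordinates afresh from their conditional distribution. This is the inner-level sampling step of nested simulation. A branch at $0$ is a new draw of $\mathbf X$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *Let $p,T\ge2$ and $\Lambda=\log\min(p,T)$, and put*
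$$r_s=\min\Big\{1,\frac{\Lambda^s+\log p}{T}\Big\},\qquad s=2,3 .$$

*(a) There are two procedures with budget $T$, both using only branches, with the following property. For every input distribution and every $|f|\le1$, the first has $\mathrm{MSE}\le Cr_2$ and the second has $\mathrm{MAX}\le Cr_3$.*

*(b) If $\mathbf X$ is uniform on $[0,1]^p$, then every procedure with budget $T$ satisfies*
$$\sup_{|f|\le1}\mathrm{MSE}\ge cr_2,\qquad \sup_{|f|\le1}\mathrm{MAX}\ge cr_3 .$$

Part (b) places no restriction on the points. It covers common random numbers, all pick–freeze patterns, Latin hypercube sampling (LHS), and quasi-Monte Carlo.

## 3 Screened Nested Simulation Estimation of the Variance Profile

This section constructs the procedures of Theorem 1(a). Subsections 3.1 and 3.2 estimate many small variance components at once. Subsection 3.3 describes the pilot experiment, and Subsection 3.4 allocates the budget.

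### 3.1 Thresholded Inner-Level Averages

Let $W_1,W_2,\dots$ be i.i.d. in $[-2,2]$ with mean $\theta$, and fix an integer $s\ge0$. For $0\le i\le s$, let $\overline W_i$ be the average of the first $n_i=2^{s-i}$ observations. Define
$$g_i=\overline W_i\,\mathbf 1\big\{|\overline W_i|>8\sqrt{i/n_i}\big\},\qquad g_{s+1}=0,\qquad G_{s,i}=g_i-g_{i+1}.$$
The statistic $G_{s,i}$ uses $2^{s-i}$ observations and is an odd function of them. The threshold is zero for $i=0$, so the thresholds introduce no bias in the sum over $i$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *We have $\sum_{i=0}^s\mathbb EG_{s,i}=\theta$ and*
$$\mathbb EG_{s,i}^2\le C\min\{\theta^2+2^{-s},\ (i+1)2^{i-s}\},\qquad \mathbb P(G_{s,i}\ne0)\le C2^{-i}(1+2^s\theta^2).$$

### 3.2 The Screened Estimator

A *clock* is a probability vector $w$ on $[p]$ with positive entries. Put $h(k)=w_1+\dots+w_k$ and $h(0)=0$. A *cell of level $l$* is a dyadic interval $Q=[j2^{-l},(j+1)2^{-l})\subset[0,1]$, with the last cell of each level closed on the right. Define
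$$J(Q)=\{k\in[p]:h(k)\in Q,\ w_k\le|Q|\},\qquad \rho(Q)=\max_{Q'\supseteq Q}\frac{D(J(Q'))}{|Q'|},$$
where the maximum is over cells. Among the indices $k$ with $h(k)\in Q$, all but possibly the first also have $h(k-1)\in Q$. This observation and the definitions give three facts.

- **(F1)** $J(Q)$ is an interval with $w(J(Q))\le2|Q|$. Disjoint cells give disjoint intervals, and nested cells give nested intervals.
- **(F2)** If $h(a),h(b)\in Q$, then $(a,b]\subset J(Q)$.
- **(F3)** An interval $I$ with $w(I)\le2^{-l}$ is covered by the intervals $J(Q)$ of at most two cells of level $l$.

Fix a level $l$ and a target interval $I(Q)\subset J(Q)$ for each cell $Q$ of that level. For $0\le i\le l$, put $l_i=l-\lfloor i/2\rfloor$. For $0\le j\le l_i$, a *replication of type $(i,j)$* has four steps, in which all branches use independent random numbers.

1. Draw an outer-level scenario $\mathbf X$.
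2. *Screen.* For each cell $Q'$ of level $l_i$ with $J(Q')=(a',b']\neq\emptyset$, compute $H(Q')=G_{l_i,j}$ from observations
$$f(\text{branch of }\mathbf X\text{ at }b')-f(\text{branch of }\mathbf X\text{ at }a').$$
3. *Refine.* If $H(Q')\ne0$, consider each level-$l$ cell $Q\subset Q'$ with $I(Q)=(a,b]\ne\emptyset$. Draw one branch $\mathbf X'$ of $\mathbf X$ at $a$, and compute $G(Q)=G_{l,i}$ from observations
$$f(\text{branch of }\mathbf X\text{ at }b)-f(\text{branch of }\mathbf X'\text{ at }b).$$
4. Return $H(Q')G(Q)$ for each refined cell $Q$, and zero for every other cell.

For each type, average $\lceil2^{11(i+j)/12}\rceil$ independent replications. The *screened estimator* $\widehat D(Q)$ is the sum of these averages over all types. Its properties are established in Appendix A.2.

**Proposition 1.** *For every cell $Q$ of level $l$,*
$$\mathbb E\widehat D(Q)=D(I(Q)),\qquad \operatorname{Var}\widehat D(Q)\le C(1+\rho(Q))4^{-l}.$$
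*The expected cost of computing all $2^l$ estimates is at most $C4^l$. No single replication ever costs more than $C4^l$.*

The factor $H(Q')$ measures the change of the conditional mean over a block that may be much longer than $I(Q)$. This causes no bias, because $G(Q)$ is antisymmetric in $\mathbf X$ and $\mathbf X'$ and is therefore uncorrelated with the rest of the block. One screening statistic can thus serve many targets, and none of them needs refinement when it is zero.

### 3.3 The Pilot Experiment

Proposition 1 is most effective when $\rho$ is bounded, which requires a clock adapted to the unknown profile. Fix integers $M\ge0$ and $R\ge1$ and a sufficiently large absolute constant $\lambda$. Start with weights $u_k=1$ for $k\in[p]$, and repeat the following steps for $r=1,\dots,R$.

1. Let $w^r$ be the clock proportional to the current weights.
2. For each $l\le M$, average $2^{M-l}$ independent copies of the screened estimator with clock $w^r$ and targets $I(Q)=J(Q)$. Flag $Q$ if its average exceeds $2\lambda|Q|$.
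3. Double $u_k$, once, for each $k$ that belongs to $J(Q)$ for some flagged $Q$.

Return the clock $w_k=\frac1{2p}+\frac1{2R}\sum_{r=1}^Rw^r_k$. The following guarantee is proved in Appendix A.3.

**Proposition 2.** *The expected cost of the pilot is at most $CR4^M$. With probability at least $1-2p2^{-R/8}$,*
$$D(I)\le C\big(w(I)+2^{-M}\big)\quad\text{for every interval }I. \tag{1}$$
*On this event, $\rho(Q)\le C$ for every cell of level at most $M$.*

### 3.4 Budget Allocation

Let $\tau=T/C_0$ for a large absolute constant $C_0$, and set
$$R=\lceil8\log_2(2p\tau)\rceil,\qquad M=\min\Big\{\lceil\log_2p\rceil+2,\ \Big\lfloor\tfrac12\log_2(\tau/R)\Big\rfloor\Big\}. \tag{2}$$
If $\tau<\max(2,R)$, return zero. Otherwise, run the pilot and use its clock from now on.

For a cell $Q$, let $a\ge0$ be the first index with $h(a)\in Q$, and let $b$ be the first index with $h(b)$ in the right half of $Q$. Take $I(Q)=(a,b]$, or $I(Q)=\emptyset$ if there is no such $b$. For each $l<M$, let $\overline D(Q)$ be the average of $\lceil\tau4^{-l}/(M+1)\rceil$ independent copies of the screened estimator for these targets. The levels thus receive equal shares of the budget, up to rounding.

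Let $Q_l(k)$ be the level-$l$ cell containing $h(k)$. The *screened nested* (**SN**) estimator is
$$\widehat V_k=\sum_{l<M}\overline D(Q_l(k))\,\mathbf 1\{h(k)\text{ is in the right half of }Q_l(k)\}. \tag{3}$$
For the MAX criterion, we run the pilot once and take the coordinatewise median of $\nu=2M+5$ independent copies of (3). In each copy, $\tau/\nu$ replaces $\tau$ in the number of terms averaged.

In both versions we clip the estimates to $[0,1]$. If the budget $T$ is about to be exceeded, we stop and return zero. Appendix A.4 shows that these two procedures satisfy Theorem 1(a).

## 4 Limits on Arbitrary Sampling Designs

This section shows that no design improves on these rates. Subsection 4.1 gives the information inequality behind Theorem 1(b), and Subsection 4.2 examines fixed inner-level sample sizes.

### 4.1 Tree Models and an Information Inequality

Regard each prefix $v=\mathbf x_{[k]}$ of a point of $[0,1]^p$ as a node of depth $k$ in a tree. Attach independent symmetric random variables $\xi_v$ to the nodes. Their distribution depends only on the depth and is standard normal at depth $p$. In the resulting *tree model*, an evaluation at $\mathbf x$ returns
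$$Z(\mathbf x)=\sum_{k=1}^p\xi_{\mathbf x_{[k]}},$$
where each $\xi_v$ is drawn when its node is first visited. Two outputs are related only through their common prefix, so every design acts as a nested design. Lemma 2 in Appendix B.1 transfers lower bounds from tree models to deterministic bounded functions.

In a *Gaussian tree model* with $m\le p-1$ components, $\xi_v$ is normal with variance $d_k>0$ at depth $k\le m$, and is zero at depths strictly between $m$ and $p$. Let $\mathcal I_k$ be the $k$th diagonal entry of the Fisher information matrix for $(d_1,\dots,d_m)$. The next result is proved in Appendix B.2.

**Proposition 3.** *In a Gaussian tree model, every procedure with budget $T$ satisfies*
$$\sum_{k=1}^md_k\,\mathcal I_k\le10\,T .$$

When every $d_k$ is of order $1/m$, this bounds the trace of the information matrix. Writing the trace in a Haar basis shows that the $\log m$ time scales compete for the same budget. Appendix B.3 derives the terms $\Lambda^2/T$ and $\Lambda^3/T$ from this competition. The term $(\log p)/T$ is the price of locating the inputs at which the profile rises, and is derived in Appendix B.4.

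### 4.2 Effects of a Fixed Inner-Level Sample Size

A procedure has *inner-level sample size at most $N$* if, whatever outputs it sees, no more than $N$ of its points share a value of the first coordinate. Examples are the pick–freeze, Correlation 2, $1\frac12$-level, and split jackknife estimators compared by Zhang and Chen (2026), when each index is given its own sample. The proof of the following theorem is in Appendix B.5.

**Theorem 2.** *Let $p\ge3$ and $T\ge2$, and let $\mathbf X$ be uniform on $[0,1]^p$. Every procedure with budget $T$ and inner-level sample size at most $N$ satisfies*
$$\sup_{|f|\le1}\mathrm{MSE}\ge c\min\Big\{\frac p{N^2T},\ (N^2T)^{-2/3}\Big\}.$$
*If the points do not depend on the outputs, $N^2$ may be replaced by $N$.*

For fixed $N$ and $p\le T^{1/3}$, equal division of the budget is therefore rate optimal within this class. It is nevertheless worse than the SN estimator by a factor of order $p/\log^2p$. When $p=T$, attaining the optimal MSE requires $N\ge cT^{1/4}/\log^{3/2}T$.

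## 5 Consequences for Global Sensitivity Analysis

The upper bounds pass to normalized indices. Let $\widehat S_k=\min(1,\widehat V_k/\widehat V_p)$, with $\widehat S_k=1$ if $\widehat V_p=0$. If $V_p>0$, then
$$|\widehat S_k-V_k/V_p|\le\big(|\widehat V_k-V_k|+|\widehat V_p-V_p|\big)/V_p .$$
Hence Theorem 1(a) holds for the Sobol' indices with an extra factor $\operatorname{Var}(Y)^{-2}$. For independent inputs, the same bounds apply to the total indices $1-V_k/V_p$ of the groups $(X_{k+1},\dots,X_p)$.

Next, for an ordering $\pi$ of the inputs, let $\Delta_i(\pi)$ be the increment of the corresponding profile at the position of input $i$. The unnormalized Shapley effect of input $i$ is $\mathrm{Sh}_i=\mathbb E\Delta_i(\pi)$, where $\pi$ is uniformly random. The permutation methods of Song et al. (2016) and Goda (2021) use order $p$ evaluations for each sampled ordering. Their worst-case cost for MSE $\varepsilon^2$ is thus of order $p\varepsilon^{-2}$. The following consequence of Theorem 1(a), proved in Appendix C, makes the dependence on $p$ logarithmic.

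**Corollary 1.** *Let $|f|\le1$ and $0<\varepsilon\le1/2$. Suppose that the inputs, which may be arbitrarily dependent, can be sampled conditionally on any subset of them. Then*
$$C\varepsilon^{-2}\log^2(1/\varepsilon)\big(\log^2(1/\varepsilon)+\log p\big)$$
*evaluations suffice to produce estimates with $\mathbb E(\widehat{\mathrm{Sh}}_i-\mathrm{Sh}_i)^2\le\varepsilon^2$ for every $i\in[p]$.*

Table 1 summarizes the comparison for the profile.

**Table 1.** Worst-case MSE for the variance profile when $|f|\le1$ and $3\le p\le T$. Lower bounds are for independent uniform inputs.

| Procedure | MSE | Source |
|---|---|---|
| Pick–freeze with equal division of the budget | $O(p/T)$ | Classical |
| Any procedure with fixed inner-level sample size | $\Omega(\min\{p/T,\,T^{-2/3}\})$ | Theorem 2 |
| SN estimator | $O((\log p)^2/T)$ | Theorem 1(a) |
| Any procedure | $\Omega((\log p)^2/T)$ | Theorem 1(b) |

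## 6 Conclusions

This paper determined the minimax rates for estimating a whole chain of Sobol' index numerators of a bounded model, for every budget and every number of inputs. The chain costs only logarithmic factors more than one of its members, and those factors are necessary. Reaching the optimal rate for long chains requires growing inner-level sample sizes. In the worst case, neither LHS nor any other sampling design improves it.

Several questions remain open. We have not determined whether the same rates hold under a fourth-moment condition alone, or what the best rate is when all points must be chosen in advance. We do not claim that the logarithmic factors in Corollary 1 are sharp. Our constants have not been optimized and we report no numerical experiments, so the budget at which the SN estimator overtakes pick–freeze in practice is still to be assessed.

## A Proofs in Section 3

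### A.1 Proof of Lemma 1

The sum of the $G_{s,i}$ is $g_0=\overline W_0$, which has mean $\theta$.

Put $t_i=8\sqrt{i/n_i}$ and $Z_i=\overline W_i-\theta$. Then $\mathbb EZ_i^4\le Cn_i^{-2}$, and Hoeffding's inequality gives $\mathbb P(|Z_i|>t_i/2)\le2e^{-2i}$. If $g_i\ne0$ and $|Z_i|\le t_i/2$, then
$$|\theta|\ge|g_i|/2>t_i/2. \tag{A.1}$$
Therefore $g_i^2\le4\theta^2+2Z_i^2\mathbf 1\{|Z_i|>t_i/2\}$. By the Cauchy–Schwarz inequality,
$$\mathbb Eg_i^2\le4\theta^2+C2^{i-s}e^{-i}\le C(\theta^2+2^{-s}).$$
This gives the first bound on $\mathbb EG_{s,i}^2$.

Next, $|g_i-\theta|\le|Z_i|+t_i$, so $\mathbb E(g_i-\theta)^2\le C(i+1)2^{i-s}$. This gives the second bound for $i<s$. For $i=s$ it follows from $|G_{s,s}|\le2$.

Finally, for $1\le i\le s$, (A.1) implies
$$\mathbb P(g_i\ne0)\le4\theta^2/t_i^2+2e^{-2i}\le C2^{-i}(1+2^s\theta^2).$$
Applying this to $g_i$ and $g_{i+1}$ bounds $\mathbb P(G_{s,i}\ne0)$ for $i\ge1$. For $i=0$ the bound is trivial. ∎

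### A.2 Proof of Proposition 1

Fix $Q$ with $I(Q)=(a,b]\ne\emptyset$ and a type $(i,j)$. Let $Q'\supseteq Q$ have level $l_i$, and write $J(Q')=(a',b']$, so that $a'\le a<b\le b'$. For the analysis, suppose that $G=G(Q)$ is computed even when $H=H(Q')$ is zero. The returned value is $HG$ in either case, and $H$ and $G$ are independent given $\mathbf X$.

Given $\mathbf X$, the observations defining $H$ are i.i.d. with mean $L_{b'}-L_{a'}$. Given $(\mathbf X,\mathbf X')$, those defining $G$ are i.i.d. with mean $\theta=L_b(\mathbf X)-L_b(\mathbf X')$.

*Mean.* The function $\gamma_i=\mathbb E(G\mid\mathbf X)$ depends only on $\mathbf X_{[b]}$. Given $\mathbf X_{[a]}$, the points $\mathbf X$ and $\mathbf X'$ are i.i.d. Exchanging them reverses the signs of all observations in distribution, and $G_{l,i}$ is odd. Hence $\mathbb E(\gamma_i\mid\mathbf X_{[a]})=0$. It follows that $\mathbb E(L_{a'}\gamma_i)=0$, while the martingale property gives $\mathbb E(L_{b'}\gamma_i)=\mathbb E(L_b\gamma_i)$.

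By Lemma 1, the sum over $j$ of the expected returned values is
$$\mathbb E[(L_{b'}-L_{a'})\gamma_i]=\mathbb E(L_b\gamma_i).$$
By Lemma 1 again, $\sum_i\gamma_i=\mathbb E(\theta\mid\mathbf X)=L_b-L_a$. Therefore
$$\mathbb E\widehat D(Q)=\mathbb E[L_b(L_b-L_a)]=D(I(Q)).$$

*Variance.* Write $\rho=\rho(Q)$. Lemma 1 gives
$$\mathbb E(H^2\mid\mathbf X)\le C\min\{(L_{b'}-L_{a'})^2+2^{-l_i},\ (j+1)2^{j-l_i}\},$$
$$\mathbb E(G^2\mid\mathbf X)\le C\min\{\mathbb E(\theta^2\mid\mathbf X)+2^{-l},\ (i+1)2^{i-l}\}.$$
Here $\mathbb E(L_{b'}-L_{a'})^2\le\rho2^{-l_i}$ and $\mathbb E\theta^2=2D(I(Q))\le2\rho2^{-l}$. Use the deterministic bound for one factor and the random bound for the other, in both possible ways. This yields
$$\mathbb E(HG)^2\le C(1+\rho)2^{-l-l_i}(i+1)2^{\min(i,j)}\le C(1+\rho)4^{-l}(i+1)2^{5i/6+2j/3},$$
where the last step uses $l_i\ge l-i/2$ and $\min(i,j)\le i/3+2j/3$. Dividing by the numbers of replications and summing over types gives
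$$\operatorname{Var}\widehat D(Q)\le C(1+\rho)4^{-l}\sum_{i,j\ge0}(i+1)2^{-i/12-j/4}\le C(1+\rho)4^{-l}.$$

*Cost.* Screening uses at most $2\cdot2^{l_i}2^{l_i-j}\le C4^l2^{-i-j}$ evaluations. Refining one cell $Q'$ uses at most $2\cdot2^{l-l_i}2^{l-i}$ evaluations. There are $2^{l_i}$ such cells, so a replication never costs more than $C4^l$.

By Lemma 1 and (F1), the expected number of cells $Q'$ that pass the screen is at most
$$C2^{-j}\sum_{Q'}\big(1+2^{l_i}D(J(Q'))\big)\le C2^{l_i-j}.$$
A replication thus has expected cost at most $C4^l2^{-i-j}$, whatever the clock. The total expected cost is at most $C4^l\sum_{i,j}2^{-(i+j)/12}\le C4^l$. ∎

### A.3 Proof of Proposition 2

Each round has expected cost at most $C\sum_{l\le M}2^{M-l}4^l\le C4^M$.

Condition on the history before round $r$, and define $J$ and $\rho$ using $w^r$. All cells below have level at most $M$. The average computed for a level-$l$ cell $Q$ has mean $D(J(Q))$ and variance at most $C(1+\rho(Q))|Q|^22^{l-M}$. Let $\mathcal U_r$ be the set of indices doubled in this round. Call $k$ *bad* in round $r$ if $k\in J(Q)$ for some $Q$ with $D(J(Q))>3\lambda|Q|$. We claim that, for $\lambda\ge1$,
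$$\mathbb E\,w^r(\mathcal U_r)\le C/\lambda,\qquad \mathbb P(k\notin\mathcal U_r)\le C/\lambda\quad\text{for every bad }k. \tag{A.2}$$

For the first bound, each cell with $\rho(Q)>\lambda$ lies in a maximal cell $Q'$ satisfying $D(J(Q'))>\lambda|Q'|$. These maximal cells are disjoint, so their total length is at most $1/\lambda$. By (F1), their intervals have total weight at most $2/\lambda$. A level-$l$ cell with $\rho(Q)\le\lambda$ is flagged with probability at most $C2^{l-M}/\lambda$, by Chebyshev's inequality. The intervals of each level have total weight at most one, so summing over $l$ proves the bound.

For the second bound, choose $Q$ to maximize $D(J(Q))/|Q|$ among the cells with $k\in J(Q)$. Every cell containing $Q$ also belongs to this family, so the maximum equals $\rho=\rho(Q)>3\lambda$. This cell fails to be flagged with probability at most $C(1+\rho)/(\rho-2\lambda)^2\le C/\lambda$.

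Fix $\lambda$ so that $1+C/\lambda\le2^{1/8}$ for the constant in (A.2). Let $a_k$ be the number of rounds in which $k$ is doubled. Let $b_k$ be the number in which it is bad but not doubled. Round $r$ multiplies $\sum_ku_k$ by $1+w^r(\mathcal U_r)$, so (A.2) gives
$$\mathbb E\sum_k2^{a_k}\le p2^{R/8},\qquad \mathbb E\sum_k2^{b_k}\le p2^{R/8}.$$
By Markov's inequality, with probability at least $1-2p2^{-R/8}$ all $a_k$ and $b_k$ are less than $R/4$. On this event, each index is bad in fewer than half of the rounds.

Now fix an interval $I$ and a round $r$. Let $l\le M$ be the largest level with $w^r(I)\le2^{-l}$, so that $2^{-l}\le2w^r(I)+2^{-M}$. Cover $I$ by at most two intervals $J(Q)$ as in (F3). Any of them that contains an index that is not bad has $D(J(Q))\le3\lambda2^{-l}$. Hence
$$D(\{k\in I:k\text{ is not bad in round }r\})\le6\lambda\big(2w^r(I)+2^{-M}\big).$$
On the event above, the average of the left side over $r$ is at least $D(I)/2$. The average of $w^r(I)$ is at most $2w(I)$. This proves (1), and the bound on $\rho$ follows from (1) and (F1). ∎

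### A.4 Proof of Theorem 1(a)

If $\tau<\max(2,R)$, then $T\le C\log p$ and returning zero suffices. Otherwise $R4^M\le\tau$ and $M+1\le C\Lambda$. We first ignore the stopping rule.

The event (1) fails with probability at most $1/\tau$, and errors after clipping are at most one. We may therefore condition on a clock satisfying (1).

*Bias.* Let $k_l$ be the first index $j\ge0$ with $h(j)\in Q_l(k)$. Then $0=k_0\le\dots\le k_M\le k$. The interval $(k_l,k_{l+1}]$ equals $I(Q_l(k))$ when the indicator in (3) is one, and is empty otherwise. Thus (3) has mean $V_{k_M}$, and (F2) gives
$$0\le V_k-V_{k_M}\le D(J(Q_M(k)))\le C2^{-M}.$$
If $M$ equals the first term in (2), then every $w_j\ge1/(2p)>2^{-M}$. In that case $J(Q_M(k))$ is empty and there is no bias.

Otherwise $\tau/(4R)\le4^M\le64p^2$. This implies $\log\tau\le C\log p$, and hence $R\le C\log p$. In both cases the squared bias is at most $C(\log p)/\tau$.

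*Variance.* By Proposition 1, each term of (3) has variance at most $C(M+1)/\tau$. The terms are independent, so the variance of (3) is at most $C\Lambda^2/\tau$.

*Maximum error.* In the median version, each copy has variance at most $\sigma^2=C\Lambda^3/\tau$. The median is farther than $x\sigma$ from $V_{k_M}$ only if at least half of the copies are. By Chebyshev's inequality, this has probability at most $2^\nu x^{-\nu}$ for $x\ge1$. Both the median and $V_{k_M}$ depend on $k$ only through $Q_M(k)$. For $x\ge4$, a union bound gives
$$\mathbb P\Big(\max_k|\widehat V_k-V_{k_M}|>x\sigma\Big)\le2^M(2/x)^\nu\le(4/x)^5 .$$
The expected squared maximum is therefore at most $C\sigma^2$.

*Budget.* Each procedure, including its pilot, consists of a deterministic number of replications. Each replication costs at most $B=C_1\tau/R$. Given the past, its expected cost has a deterministic bound, by Appendix A.2. These bounds sum to at most
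$$C(R4^M+\tau+\nu4^M)\le C_2\tau .$$
The constants $C_1$ and $C_2$ do not depend on $C_0$. Since $e^x\le1+2x$ on $[0,1]$, the total cost $S$ satisfies $\mathbb Ee^{S/B}\le e^{2C_2\tau/B}$. Hence
$$\mathbb P\big(S>(2C_2+C_1)\tau\big)\le e^{-R}\le1/\tau .$$
Take $C_0=\max(1,2C_2+C_1)$. The stopping rule then adds at most $1/\tau$ to either criterion. ∎

## B Proofs in Section 4

We assume without loss of generality that the estimates lie in $[0,1]$ and that exactly $T$ distinct points are evaluated. The *data* are the seed and the outputs. Given the seed, each point is a function of the earlier observations. Consequently, likelihoods and conditional distributions given the observations are those of the fixed design formed by the selected points.

### B.1 Auxiliary Lemmas

In a tree model, let $\varphi_j$ be the characteristic function of the variables at depth $j$. For points $\mathbf x,\mathbf x'$ whose longest common prefix has length $k$, symmetry gives
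$$\overline V_k:=\mathbb E[\sin Z(\mathbf x)\sin Z(\mathbf x')]=\frac12\Big(1-\prod_{j\le k}\varphi_j(2)\Big)\prod_{j>k}\varphi_j(1)^2. \tag{B.1}$$

**Lemma 2.** *Run a procedure for uniform inputs on the outputs $\sin Z(\mathbf x)$ of a tree model. Its MSE and MAX as an estimator of $(\overline V_k)$ are at most its worst-case MSE and MAX over $|f|\le1$.*

*Proof.* Divide $[0,1]$ into $B$ equal bins. Construct a field $Z_B$ in the same way as $Z$, using prefixes of bin labels as nodes. Every realization of $f_B=\sin Z_B$ is an admissible model, and
$$V_k(f_B)=\iint f_B(\mathbf x)f_B(x_1,\dots,x_k,x'_{k+1},\dots,x'_p)\,d\mathbf x\,d\mathbf x'-\Big(\int f_B\Big)^2 .$$
Two independent uniform coordinates share a bin with probability $1/B$, and points with different first bins have independent centered outputs. Hence the double integral has mean $\overline V_k+O(1/B)$ and variance $O(1/B)$, and the last term has mean at most $1/B$. So $V_k(f_B)\to\overline V_k$ in probability.

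Let $E_B$ be the event that distinct values of each coordinate among the evaluated points fall in distinct bins. Restricted to $E_B$, the data have the same distribution under $f_B$ as in the tree model. In the tree model $\mathbb P(E_B)\to1$, because only finitely many points are used. The distributions of the data thus converge in total variation.

The losses are bounded, so the risks in the tree model are limits of the risks averaged over $f_B$. Each such average is at most the worst-case risk. ∎

In all our models, the variables at each depth are Gaussian, zero, or multiples of random signs. Let $d_k$ be the variance at depth $k$ if the variables there are Gaussian, and put $d_k=0$ otherwise. Let $v$ be a visited node of depth $k<p$. At each evaluated point below $v$, sum the Gaussian variables of depth greater than $k$. Let $\Sigma_v$ be the covariance matrix of these sums, with the points regarded as fixed. Define the *conductance* $c_v=\mathbf 1^\top\Sigma_v^{-1}\mathbf 1$.

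**Lemma 3.** *For every set of $T$ points,*
$$\sum_{k<p}\ \sum_{v\text{ of depth }k}\frac{d_kc_v^2}{1+d_kc_v}\le T .$$

*Proof.* For $v$ of depth $k$, the Sherman–Morrison formula gives
$$\tilde c_v:=\mathbf 1^\top(\Sigma_v+d_k\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1=\frac{c_v}{1+d_kc_v}.$$
The matrix $\Sigma_u$ of a node $u$ of depth less than $p-1$ is block diagonal over its children $v$, so $c_u=\sum_v\tilde c_v$. At depth $p-1$, $c_v$ is the number of points below $v$. The summand in the lemma is $c_v-\tilde c_v$, so the sum telescopes to at most $T$. ∎

We also use the following representation. Fix a depth $k<p$. In the *augmented data at depth $k$*, each evaluation additionally reveals all variables on its path, except the one at depth $k$ and the deeper Gaussian ones. Subtract the revealed variables from the outputs. For a fixed design, the results below a depth-$k$ node $v$ equal $\xi_v\mathbf 1$ plus an $N(0,\Sigma_v)$ vector, independently for different $v$. Multiplying by the inverse lower-triangular Cholesky factor of $\Sigma_v$ turns them, one at a time, into
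$$z_t=\gamma_t\xi_v+e_t,\qquad \sum_{t\text{ below }v}\gamma_t^2=c_v. \tag{B.2}$$
Here $\gamma_t$ is known once the $t$th point is chosen, and $e_t$ is standard normal and independent of the past and of $\xi_v$. By the remark at the start of this appendix, (B.2) also holds for sequential designs. We label nodes by the order of their first visit.

**Lemma 4.** *Let $B_t=\sum_{s\le t}\alpha_se_s$ and $A_t=\sum_{s\le t}\alpha_s^2$. Suppose that $\alpha_t$ is bounded and predictable, and that $e_t$ is standard normal given the past. Then*
$$4\,\mathbb E\sum_{t\le T}B_{t-1}^2\alpha_t^2\le\mathbb E(B_T^2-A_T)^2\le37\,\mathbb EA_T^2 .$$

*Proof.* The martingale $B_t^2-A_t$ has increments of conditional variance $4B_{t-1}^2\alpha_t^2+2\alpha_t^4$, which gives the first inequality. Direct expansion shows that $B_t^4-6B_t^2A_t+3A_t^2$ is also a martingale. Hence $\mathbb EB_T^4\le6(\mathbb EB_T^4\,\mathbb EA_T^2)^{1/2}$, so $\mathbb EB_T^4\le36\,\mathbb EA_T^2$. Finally, $(B_T^2-A_T)^2\le B_T^4+A_T^2$. ∎

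### B.2 Proof of Proposition 3

If all visited variables were observed, the score for $d_k$ would be $\sum_v(\xi_v^2-d_k)/(2d_k^2)$, summed over visited nodes of depth $k$. The score of the data is the conditional expectation of this sum. By Jensen's inequality, $\mathcal I_k$ is at most the second moment of its conditional expectation given the augmented data at depth $k$.

By (B.2), given the augmented data, $\xi_v$ is normal with some mean $\mu_v$ and with variance
$$\frac{d_k}{1+d_kc_v}=d_k-A_v,\qquad A_v:=d_k^2\,\tilde c_v .$$
Therefore
$$\mathcal I_k\le\frac1{4d_k^4}\,\mathbb E\Big(\sum_v(\mu_v^2-A_v)\Big)^2 .$$

As evaluations accumulate, $\mu_v$ is a martingale with conditionally Gaussian increments. The variance of each increment is the decrease in the posterior variance, which is the predictable increment of $A_v$. So Lemma 4 applies to $(\mu_v,A_v)$. The martingales $\mu_v^2-A_v$ for different $v$ are orthogonal, since each evaluation changes only one of them. Hence
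$$\mathcal I_k\le\tfrac{37}4\,\mathbb E\sum_v\tilde c_v^2 .$$
Since $d_k\tilde c_v^2\le d_kc_v^2/(1+d_kc_v)$, Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 1(b): The Terms $\Lambda^2/T$ and $\Lambda^3/T$

*Reduction.* In a Gaussian tree model with $m$ components, let $d_1,\dots,d_m$ be independent with density $4m\sin^2(2\pi md)$ on $[1/(2m),1/m]$. This density vanishes at both endpoints and has Fisher information $16\pi^2m^2$.

Put $q_k=d_1+\dots+d_k\in[0,1]$. By (B.1),
$$\overline V_k=e^{-1-q_m}\sinh q_k\quad(k\le m),\qquad \overline V_m=\frac{1-e^{-2q_m}}{2e}.$$
Thus $q_k$ is a Lipschitz function of $(\overline V_k,\overline V_m)$, with an absolute constant. Any procedure therefore yields estimates $\hat q_k\in[0,1]$ whose errors $\delta_k=q_k-\hat q_k$ satisfy
$$|\delta_k|\le C\big(|\widehat V_k-\overline V_k|+|\widehat V_m-\overline V_m|\big).$$
By Lemma 2, it suffices to bound $\max_k\mathbb E\delta_k^2$ and $\mathbb E\max_k\delta_k^2$ from below, with expectations including the prior.

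Let $U$ be the gradient in $d$ of the logarithm of the joint density of $d$ and the data. Let $F(d,\text{data})$ be bounded and uniformly Lipschitz in $d$. For any direction $\psi\in\mathbb R^m$, integration by parts gives
$$\mathbb E\,\partial_\psi F=-\mathbb E\big[F\langle\psi,U\rangle\big]. \tag{B.3}$$

Now let $m=8^M$ be the largest power of $8$ not exceeding $\min(p-1,\sqrt T)$. Then $M+1\ge c\Lambda$. The score of the data has mean zero given $d$, so Proposition 3 gives
$$\mathbb E\|U\|^2\le20mT+16\pi^2m^3\le CmT. \tag{B.4}$$
If $M=0$, then (B.3) with $F=\delta_1$ gives $\mathbb E\delta_1^2\ge c/T$, which suffices. Assume $M\ge1$.

Divide $[m]$ recursively into eight equal parts. Below, $I$ ranges over the resulting intervals of length at least $8$, including $[m]$, so that $\sum_I|I|=mM$. Denote the parts of $I$ by $I_0,\dots,I_7$ from left to right, and set
$$\psi_I=\frac{\mathbf 1_{I_0\cup\dots\cup I_3}-\mathbf 1_{I_4\cup\dots\cup I_7}}{\sqrt{|I|}},\qquad \chi_I=\frac{2(\mathbf 1_{I_3}-\mathbf 1_{I_0})}{\sqrt{|I|}} .$$
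Each of these two families is orthonormal. If $I=(a,a+|I|]$ and $k$ lies in its left half, then
$$\partial_{\psi_I}\delta_k=(k-a)/\sqrt{|I|}. \tag{B.5}$$

*Mean squared error.* By (B.5), $\partial_{\psi_I}\langle\chi_I,\delta\rangle=3|I|/32$. Sum (B.3) over $I$, and apply the Cauchy–Schwarz and Bessel inequalities:
$$\frac{3mM}{32}=-\mathbb E\sum_I\langle\chi_I,\delta\rangle\langle\psi_I,U\rangle\le\big(\mathbb E\|\delta\|^2\,\mathbb E\|U\|^2\big)^{1/2}.$$
By (B.4), $m^{-1}\mathbb E\|\delta\|^2\ge cM^2/T$.

*Maximum error.* Let $\operatorname{mid}(I)$ and $\operatorname{rad}(I)$ be the midpoint and half-length of $[\min_I\delta_k,\max_I\delta_k]$. Put $F_I=\operatorname{mid}(I_3)-\operatorname{mid}(I_0)$. Then
$$2\operatorname{rad}(I)\ge\operatorname{rad}(I_0)+\operatorname{rad}(I_3)+|F_I|,$$
and $\operatorname{rad}(I)\ge\operatorname{rad}(I_j)$ for the other six parts. Adding these inequalities gives $8\operatorname{rad}(I)\ge\sum_j\operatorname{rad}(I_j)+|F_I|$. Iterating,
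$$\max_k|\delta_k|\ge\operatorname{rad}([m])\ge\frac18\sum_I\frac{|I|}m|F_I|. \tag{B.6}$$

By (B.5), moving $d$ in the direction $\psi_I$ raises every $\delta_k$ on $I_3$ at rate at least $3\sqrt{|I|}/8$, and every $\delta_k$ on $I_0$ at rate at most $\sqrt{|I|}/8$. Hence $\partial_{\psi_I}F_I\ge\sqrt{|I|}/4$ almost everywhere.

Put $u_I=\mathbb E\langle\psi_I,U\rangle^2$. For $s>0$, apply (B.3) to $F_I/s$ clipped to $[-1,1]$. This gives
$$\frac{\sqrt{|I|}}{4s}\,\mathbb P(|F_I|<s)\le\sqrt{u_I}.$$
For $s=\frac18\sqrt{|I|/u_I}$ the probability is at most $1/2$, so $\mathbb E|F_I|\ge\frac1{16}\sqrt{|I|/u_I}$.

The weights $|I|/(mM)$ sum to one, and $\sum_Iu_I\le\mathbb E\|U\|^2$. By (B.6), Jensen's inequality, and (B.4),
$$\mathbb E\max_k|\delta_k|\ge\frac M{128}\sum_I\frac{|I|}{mM}\Big(\frac{u_I}{|I|}\Big)^{-1/2}\ge\frac M{128}\Big(\frac{\sum_Iu_I}{mM}\Big)^{-1/2}\ge\frac{cM^{3/2}}{\sqrt T}.$$
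Hence $\mathbb E\max_k\delta_k^2\ge c\Lambda^3/T$. ∎

### B.4 Proof of Theorem 1(b): The Term $(\log p)/T$

Since $\mathrm{MAX}\ge\mathrm{MSE}$, it remains to show that the worst-case MSE is at least $c\min\{1,(\log p)/T\}$. Let $C_3$ be a large absolute constant, chosen below, and let $C_4$ be large in terms of $C_3$. If $p\le C_4T$, then $\log p\le C\Lambda^2$ and Appendix B.3 suffices. Assume $p>C_4T$, and set
$$b=\lfloor\tfrac12\log_2p\rfloor,\qquad n=\big\lceil\sqrt{C_3T/b}\,\big\rceil,\qquad s=n^{-1/2}.$$
Then $n(2^b+1)\le p-1$.

*The model.* For $j\in[n]$, block $j$ consists of the depths $a_j,\dots,a_j+2^b$, where $a_j=(j-1)(2^b+1)+1$. At depth $a_j$ the variables are $N(0,1/n)$. At one hidden depth $\kappa_j\in(a_j,a_j+2^b]$ they are $s\eta_v$, where the $\eta_v$ are independent fair signs. All other variables of depth less than $p$ are zero. The $\kappa_j$ are independent and uniform.

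*Information required.* Let $k$ be in block $j$. By (B.1),
$$\overline V_k=\begin{cases}\frac12(1-\beta_1)\beta_2^2\cos^2s,&k<\kappa_j,\\[2pt] \frac12(1-\beta_1\cos2s)\beta_2^2,&k\ge\kappa_j,\end{cases}$$
where
$$\beta_1=e^{-2j/n}\cos^{j-1}(2s)\ge0,\qquad \beta_2=e^{-1/2-(n-j)/(2n)}\cos^{n-j}s\ge\frac1{2e}.$$
The two values do not depend on $\kappa$, and they differ by $\frac12(1+\beta_1)\beta_2^2\sin^2s\ge c/n$.

Suppose that the worst-case MSE is at most $c'/n^2$, for a small absolute constant $c'$. By Lemma 2 and Markov's inequality, for every $\kappa$ and every $k$ in block $j$, the estimate $\widehat V_k$ decides whether $\kappa_j\le k$ with error probability at most $1/10$.

Each binary digit of $\kappa_j-a_j-1$ is the answer to such a question, with $k$ determined by the more significant digits. By Fano's inequality, each digit has conditional entropy at most $\frac12\log2$ given the data and those digits. The chain rule for mutual information then gives
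$$\sum_{j=1}^n\operatorname{MI}(\kappa_j;\text{data})\ge\tfrac12nb\log2. \tag{B.7}$$

*Information available.* Fix $j$. Let $P_\kappa$ be the distribution of the augmented data at depth $\kappa_j$. The revealed variables are those of depth at most $a_j$ and the signs of later blocks. Let $P_\kappa^0$ be the corresponding distribution when the signs in block $j$ are replaced by zero. It does not depend on $\kappa_j$. Since the coordinates of $\kappa$ are independent,
$$\operatorname{MI}(\kappa_j;\text{data})\le\operatorname{MI}\big(\kappa_j;\text{augmented data}\mid(\kappa_i)_{i\ne j}\big)\le\mathbb E\,\mathrm{KL}(P_\kappa\|P^0_\kappa).$$

We bound the divergence by the chain rule. The revealed variables have the same conditional distribution under both measures. Consider an evaluation $t$ below a node $v$ of depth $\kappa_j$, and put $\alpha_t=s\gamma_t$ in (B.2). Under $P^0_\kappa$, $z_t$ is standard normal. Under $P_\kappa$, $z_t=\alpha_t\eta_v+e_t$.

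Define $A_t$ and $B_t$ as in Lemma 4, summing only over evaluations below $v$. The conditional mean of $\eta_v$ before evaluation $t$ is $\mu=\tanh(\eta_vA_{t-1}+B_{t-1})$. By convexity, the divergence of this step is at most $\alpha_t^2/2$. By the inequality $\mathrm{KL}\le\log(1+\chi^2)$, it is also at most
$$\log\big(\cosh\alpha_t^2+\mu^2\sinh\alpha_t^2\big)\le\tfrac12\alpha_t^4+2(A_{t-1}^2+B_{t-1}^2)\alpha_t^2 .$$

Put $y_v=A_T=c_v/n$. The steps with $A_t\le1$ form a predictable initial segment. By the second bound and Lemma 4, applied to that segment, their expected contribution is at most $C\,\mathbb E\min(y_v,1)^2$. Later steps occur only if $y_v>1$, and by the first bound they contribute at most $y_v/2$. Hence
$$\mathrm{KL}(P_\kappa\|P_\kappa^0)\le C\,\mathbb E\sum_v\min(y_v^2,y_v).$$

The function $\min(y^2,y)$ is superadditive on $[0,\infty)$ and is at most $2y^2/(1+y)$. A node $u$ of depth $a_j$ has $c_u=\sum_{v\text{ below }u}c_v$, because there are no Gaussian variables at depths in $(a_j,\kappa_j]$. Therefore
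$$\operatorname{MI}(\kappa_j;\text{data})\le\frac Cn\,\mathbb E\sum_{u\text{ of depth }a_j}\frac{c_u^2/n}{1+c_u/n}.$$
Summing over $j$ and applying Lemma 3 bounds the left side of (B.7) by $CT/n$. So $n^2b\le CT$, which contradicts the choice of $n$ when $C_3$ is large. The worst-case MSE therefore exceeds $c'/n^2\ge c\min\{1,(\log p)/T\}$. ∎

### B.5 Proof of Theorem 2

Let $S=N^2T$, or $S=NT$ if the points do not depend on the outputs. Use the prior and the reduction of Appendix B.3, now with $m=\min(p-1,\lceil S^{1/3}\rceil)\ge2$.

For $k<m$, let $\psi_k$ be the direction that raises $d_k$ and lowers $d_{k+1}$ at unit rate. It changes $q_k$ and no other $q_j$. Let $\Sigma$ be the covariance matrix of the output vector $\mathbf Z$, with the points regarded as fixed. Then $\partial_{\psi_k}\Sigma=E_k$, the zero–one matrix that marks pairs of points whose longest common prefix has length exactly $k$.

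Let $\boldsymbol\epsilon$ be the vector of depth-$p$ variables at the evaluated points. Given the data, it is normal with mean $\Sigma^{-1}\mathbf Z$ and covariance $\mathrm{Id}-\Sigma^{-1}$. Since $\operatorname{tr}E_k=0$, the score of the data in the direction $\psi_k$ is
$$\tfrac12\big(\mathbf Z^\top\Sigma^{-1}E_k\Sigma^{-1}\mathbf Z-\operatorname{tr}(\Sigma^{-1}E_k)\big)=\mathbb E\Big(\sum_{s<t}E_k(s,t)\epsilon_s\epsilon_t\ \Big|\ \text{data}\Big).$$
The entries $E_k(s,t)$ with $s<t$ are determined before $\epsilon_t$ is drawn. The second moments of these scores therefore sum to at most
$$\sum_{k<m}\sum_t\mathbb E\Big(\sum_{s<t}E_k(s,t)\epsilon_s\Big)^2 .$$

Each pair is marked for at most one $k$, and each point belongs to fewer than $N$ marked pairs. By the Cauchy–Schwarz inequality, the last display is at most $N^2\,\mathbb E\sum_s\epsilon_s^2=N^2T$. If the points do not depend on the outputs, it equals the expected number of marked pairs, which is at most $NT$.

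Hence, for some $k<m$,
$$\mathbb E\langle\psi_k,U\rangle^2\le\frac S{m-1}+32\pi^2m^2\le\frac{CS}m .$$
Applying (B.3) with $F=\delta_k$ gives $\mathbb E\delta_k^2\ge cm/S\ge c\min(p/S,S^{-2/3})$. ∎

## C Proof of Corollary 1 in Section 5

For an ordering $\pi$ and $l\ge0$, apply the first procedure of Theorem 1(a) to the reordered inputs with budget
$$T_l=\big\lceil4^l\big((l+1)^2+\log p\big)\big\rceil .$$
Since $\log^2T_l\le C((l+1)^2+\log p)$, its MSE is at most $C4^{-l}$. Differencing the estimated profile gives estimates $\widehat\Delta_{i,l}(\pi)$ for all $i$ at once, with
$$\mathbb E\big[(\widehat\Delta_{i,l}(\pi)-\Delta_i(\pi))^2\mid\pi\big]\le C4^{-l}.$$
Put $\widehat\Delta_{i,-1}=0$. Then $\widehat\Delta_{i,l}(\pi)-\widehat\Delta_{i,l-1}(\pi)$ has second moment at most $C4^{-l}$.

For $l=0,\dots,M$, average $(M+1)4^{M-l}$ independent copies of this difference, each with its own uniform $\pi$. Let $\widehat{\mathrm{Sh}}_i$ be the sum of these averages. Its mean is $\mathbb E\widehat\Delta_{i,M}(\pi)$, so its squared bias is at most $C4^{-M}$. Its variance is also at most $C4^{-M}$. The total cost is at most
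$$C4^M(M+1)^2\big((M+1)^2+\log p\big).$$
Taking $M=\lceil\log_2(C/\varepsilon)\rceil$ completes the proof. ∎
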